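# Sparsity Is No Substitute for Margin: A Superpolynomial Sample Gap for Sparse Composite Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the labels are given by a weighted vote of $s$ out of $N$ weak classifiers, exhaustive search learns them from $O(s\log N)$ examples. The guarantees of efficient methods, including $l_1$-regularized boosting, instead grow polynomially with $N$ or with the inverse margin $1/\theta$. We show that this difference is inherent, assuming the security of a local pseudorandom generator that we specify. For every $C$ there is a $c>0$ such that no polynomial-time learner, whatever it outputs, attains error $0.49$ from $(s\log N)^C\theta^{-c}$ examples, or from $s^CN^c$ examples. A bound of the second form also holds for sparse linear regression with a known Gaussian design. For real-valued features we prove the corresponding lower bound against low-degree polynomials with no assumption. To our knowledge, earlier evidence against learners with unrestricted output stopped at $s^2$ examples.

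## 1 INTRODUCTION

A boosting algorithm searches a large pool of $N$ weak classifiers for a weighted vote that predicts well. Two properties of a vote guarantee that it generalizes. If it has margin $\theta$, then roughly $\theta^{-2}\log N$ examples are enough (Schapire et al., 1998). If it uses only $s$ weak classifiers, then $O(s\log N)$ examples are enough, however small the margin.

The first guarantee can be attained efficiently, by boosting or by Winnow (Littlestone, 1988). Xi et al. (2009) pursued both properties for data that a sparse but unknown set of features classifies correctly. They proved that their algorithm AdaBoost+$L_1$ maximizes the margin, observed that it usually selects fewer features than AdaBoost, and asked for a quantitative account of how sparsity, margin and generalization trade against one another. We address the basic case of that question. Can an efficient algorithm use sparsity in place of the margin, and learn from $\mathrm{poly}(s,\log N)$ examples? In the terminology of Blum et al. (1995), can halfspaces be learned attribute-efficiently in polynomial time? (See also Klivans & Servedio, 2006.)

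Most lower bounds for sparse linear models require a sparse output (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026). They leave open that a dense vote, or some other predictor, learns from few examples. Cryptographic gaps for unrestricted learners are known for concept classes built for the purpose (Decatur et al., 1999; Servedio, 2000). For sparse linear models, the strongest evidence we know concerns regression. It is based on sparse PCA and low-degree polynomials, and indicates that about $s^2$ examples are needed (Buhai et al., 2024; Kelner et al., 2024).

We replace the exponent 2 by an arbitrary constant. Any labelling of $M$ points is trivially a sum of $M$ features. Section 3 gives a step that rewrites a sum of $n^{5/4}$ hidden features as a sum of $n$ new hidden features. The output has the same form as the input, so the step can be repeated. In Section 4 we use it to build a matrix with more than $k^C$ rows, in which some $k$ columns add up to a pseudorandom sign vector. Section 5 derives the learning lower bounds, and Section 6 proves the unconditional low-degree bound.

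Several ingredients are borrowed. Recovering a polynomial's value from its values along a random line is the method of Beaver and Feigenbaum (1990), also used in private information retrieval (Chor et al., 1998). We apply it over the integers, so that recovery is a real linear operation. Deriving many secret shares from a few short keys is the idea of pseudorandom secret sharing (Cramer et al., 2005).

## 2 PRELIMINARIES

Write $[n]=\{1,\dots,n\}$. We identify an instance with the vector $x\in\{-1,+1\}^N$ of the weak classifiers' predictions on it. The composite classifier with weights $\boldsymbol\alpha\in\mathbb R^N$ predicts $\mathrm{sign}\langle\boldsymbol\alpha,x\rangle$. A distribution on examples $(x,y)$ is *$(s,\theta)$-separable* if some $\boldsymbol\alpha\ne0$ with at most $s$ nonzero entries satisfies
$$y\langle\boldsymbol\alpha,x\rangle\ge\theta\|\boldsymbol\alpha\|_1$$
with probability one.

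A *learner* receives $s$, $\theta$, a sample of $m$ independent examples and a fresh instance, and it predicts the label of that instance. Its *error* is the overall probability of a wrong prediction. It is *efficient* if it runs in time polynomial in $N$ and $m$.

We next describe the generator. Fix constants $A\ge2$ and $0<\gamma\le1/200$. Let $n$ be a fourth power and let $1\le D\le n^\gamma$. There are $n$ *owners* and $n^{5/4}$ *groups*. Group $g$ consists of the *slots* $(g,0),\dots,(g,D)$. The *owner map* $u$ sends each slot to an independent uniform element of $[n]$.

A *difference generator* is a $\mathrm{poly}(n)$-time sampler that, given $u$, produces

- a key $z_v\in[Q]$ for each owner $v$, and
- a table $T_{g,j}\colon[Q]\to\mathbb Z_q$ for each slot $(g,j)$.

Here $Q\le n^A$ and $n^2\le q\le n^A$ depend only on $n$. The *output* of the generator is
$$\sigma_{g,j}=T_{g,j}(z_{u(g,j)})-T_{g,0}(z_{u(g,0)}),\qquad g\in[n^{5/4}],\ j\in[D].\tag{1}$$
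We put $\sigma_{g,0}=0$. Thus $n$ keys of $O(\log n)$ bits yield $Dn^{5/4}$ symbols, each depending on at most two keys.

**Assumption 1.** *For some $A$ and $\gamma$ there is a difference generator with the following property. For all large $n$ and all $D\le n^\gamma$, no circuit of size $2^{n^\gamma}$ that is given $u$ and the tables distinguishes the output (1) from a uniform string with advantage greater than $n^{-\gamma}$.*

The simplest candidate is the *random-table generator*. It takes $q=n^2$ and $Q=n^{40}$, and draws all keys and table entries independently and uniformly. Breaking it means detecting a planted solution in a random label cover instance.

This candidate is a relative of Goldreich's (2000) local functions and of the planted expansion problem of Applebaum et al. (2010). It is block-local in the sense of Lin and Tessaro (2017). The known general attacks on generators with two blocks per output need at least about $Qn$ outputs, far more than are released here (Lombardi & Vaikuntanathan, 2017; Barak et al., 2018).

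Assumption 1 is formulated for this paper, and we do not know how to derive it from planted clique or lattice assumptions. Section 6 shows that low-degree tests fail against the random-table generator. The appendix gives a second candidate, based on sparse noisy linear equations. The security of either one would suffice.

## 3 A SPARSITY-REDUCING STEP

Fix labels $\mathbf y\in\{-1,+1\}^M$ and an integer $H\ge2$. An *$(n,\beta,D)$-representation* of $\mathbf y$ consists of secret vectors $\mathbf e_1,\dots,\mathbf e_n\in\{0,\dots,H-1\}^\beta$ and public rational polynomials $p_{i,v}$, of degree at most $D$ in $\beta$ variables, such that
$$y_i=\sum_{v=1}^n p_{i,v}(\mathbf e_v),\qquad i\in[M].\tag{2}$$
Regard each pair $(v,\mathbf x)$ as a feature whose value on point $i$ is $p_{i,v}(\mathbf x)$. Then (2) says that the label is a sum of $n$ features, and the secrets say which ones.

Let $\|p\|$ be the sum of the absolute values of the coefficients of $p$. This norm is submultiplicative. The *weight* of a family of polynomials is $\max_i\sum_v\|p_{i,v}\|$.

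Keys will become the next secrets, so we must encode them as vectors. An *encoding* of length $\lambda$ and degree $\kappa$ is a map $\mathrm{enc}\colon[Q]\to\{0,\dots,H-1\}^\lambda$, together with polynomials $\pi_a$ of degree at most $\kappa$ satisfying
$$\pi_a(\mathrm{enc}(a'))=\mathbf 1[a=a'].$$
Let $\Pi\ge1$ be an upper bound on their norms. Suppose $Q\le H^l$, so that a key has $l$ digits in base $H$. We use two encodings.

- **Unary.** Write each digit as an indicator vector of length $H$, and let $\pi_a$ be a product of $l$ coordinates. Then $\lambda=lH$, $\kappa=l$ and $\Pi=1$.
- **Digit.** List the digits, and let $\pi_a$ be a product of $l$ Lagrange polynomials for the nodes $0,\dots,H-1$. Each factor has norm at most $H!$. So we may take $\lambda=l$, $\kappa=lH$ and $\Pi=H^{lH}$.

The step appears in Figure 1. For a polynomial $p$ of degree at most $D$, we write $\tilde p$ for the homogeneous polynomial of degree $D$ with $\tilde p(1,\mathbf x)=p(\mathbf x)$.

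---

**Compress**

Input: an $(n^{5/4},\beta,D)$-representation with secrets $\mathbf e_g=(e_g^1,\dots,e_g^\beta)$ and polynomials $p_{i,g}$.

1. Draw an owner map $u$. For each $b\in[\beta]$, run the generator independently on this $u$, obtaining $z^b$, $T^b$ and $\sigma^b$.

2. Draw independent uniform $\rho_g^b\in\mathbb Z_q$. Publish $u$ and the shifted tables
$$\hat T^b_{g,j}(a)=\big(T^b_{g,j}(a)-\sigma^b_{g,j}+\rho^b_g+j\,e_g^b\big)\bmod q,$$
with entries read as integers in $\{0,\dots,q-1\}$.

3. Give owner $v$ the new secret $\mathbf e'_v=(\mathrm{enc}(z_v^1),\dots,\mathrm{enc}(z_v^\beta))$.

4. In new blocks of variables $\mathbf x^1,\dots,\mathbf x^\beta$, each of length $\lambda$, define
$$K^b_{g,j}=\sum_{a\in[Q]}\hat T^b_{g,j}(a)\,\pi_a(\mathbf x^b),$$
$$p'_{i,v}=\sum_{(g,j):\,u(g,j)=v}\frac{(-1)^{D-j}}{j!\,(D-j)!}\;\tilde p_{i,g}\big(j,K^1_{g,j},\dots,K^\beta_{g,j}\big).$$

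---

Figure 1: Replacing $n^{5/4}$ secrets by $n$ secrets.

**Lemma 1 (Compression).** *For every owner map, Compress returns an $(n,\beta\lambda,D\kappa)$-representation of $\mathbf y$ with probability at least $1-\beta DHn^{-3/4}$. In all cases it multiplies the weight by at most $2(qQ\Pi)^D$. Each new coefficient is linear in the old coefficients and is a polynomial of degree at most $D$ in the entries of the shifted tables.*

*Proof.* Put $r_g^b=(T^b_{g,0}(z^b_{u(g,0)})+\rho_g^b)\bmod q$, which is uniform. By (1),
$$\hat T^b_{g,j}(z^b_{u(g,j)})=(r_g^b+je_g^b)\bmod q.\tag{3}$$
The reduction modulo $q$ has no effect when $r_g^b<q-DH$. This holds for all $g$ and $b$ except with probability at most $n^{5/4}\beta DH/q\le\beta DHn^{-3/4}$. On that event
$$K^b_{g,j}(\mathbf e'_{u(g,j)})=r_g^b+je_g^b$$
as real numbers.

Let $\mathbf r_g=(r_g^1,\dots,r_g^\beta)$ and $\phi(\tau)=\tilde p_{i,g}(\tau,\mathbf r_g+\tau\mathbf e_g)$. This is a polynomial in $\tau$ of degree at most $D$. By homogeneity, its coefficient of $\tau^D$ is $\tilde p_{i,g}(1,\mathbf e_g)=p_{i,g}(\mathbf e_g)$. The $D$-th finite difference extracts that coefficient:
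$$\sum_{j=0}^D\frac{(-1)^{D-j}}{j!\,(D-j)!}\,\phi(j)=p_{i,g}(\mathbf e_g).$$
Sum over $g$ and collect the terms belonging to each owner. The result is $\sum_vp'_{i,v}(\mathbf e'_v)=y_i$.

Each $K^b_{g,j}$ has degree at most $\kappa$ and norm at most $qQ\Pi$, and $j\le q$. Also $\sum_j1/(j!(D-j)!)=2^D/D!\le2$. These facts give the bounds on degree and weight. The last claim follows from step 4, because the coefficients of $K^b_{g,j}$ are linear in the entries of $\hat T^b_{g,j}$. □

The terms contributed by the owners in a group are large and almost entirely cancel. This cancellation conceals the old secret, and it is also the source of the small margin in the final classifier.

## 4 SPARSE TARGETS WITH PSEUDORANDOM LABELS

Fix a difference generator, one of the two encodings and an integer $J\ge1$. Let $k$ tend to infinity through the powers of $2^{4^J}$. Implied constants may depend on $J$ and on the generator. Set
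$$n_t=k^{(5/4)^{J-t}}\quad(0\le t\le J),\qquad M=n_0,$$
$$H=\lceil k^{\gamma/(20J)}\rceil,\qquad l=\lceil20JA(5/4)^J/\gamma\rceil,\qquad R=(lH)^J=O(k^{\gamma/20}).$$
The number $l$ is a constant, and $H^l\ge M^A$. Hence the encoding applies to the keys at every size $n_t$.

Draw $\mathbf y$ uniformly from $\{-1,+1\}^M$. It has an $(M,1,1)$-representation of weight 3: take $e_i=(1+y_i)/2$, $p_{i,i}(x)=2x-1$, and $p_{i,v}=0$ for $v\ne i$. These polynomials do not depend on $\mathbf y$.

Apply Compress $J$ times, with $n=n_t$ in round $t$. After round $t$, the length and degree parameters are $\lambda^t\le R$ and $\kappa^t\le R$. In particular, the condition $D\le n^\gamma$ holds in every round.

The last round leaves $k$ owners. From its polynomials form the matrix
$$B_{i,(v,\mathbf x)}=p_{i,v}(\mathbf x),\qquad i\in[M],\ v\in[k].$$
For the unary encoding, $\mathbf x$ ranges over $\{0,1\}^{\lambda^J}$. For the digit encoding, it ranges over $\{0,\dots,H-1\}^{\lambda^J}$. Let $N_0$ be the number of columns, and let $\mathcal P$ be the law of $(B,\mathbf y)$.

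Let $\mathcal Q$ be the law obtained when every generator output in step 2 is replaced by an independent uniform string, still with $\sigma_{g,0}^b=0$.

**Theorem 1.** *The laws $\mathcal P$ and $\mathcal Q$ have the following properties.*

*(i) Under $\mathcal P$, with probability $1-o(1)$, the vector $\mathbf y$ is the sum of $k$ distinct columns of $B$.*

*(ii) Under $\mathcal Q$, the vector $\mathbf y$ is uniform and independent of $B$.*

*(iii) The entries of $B$ have absolute value at most $\Gamma$, where*
$$\begin{array}{lll}\text{unary encoding:}&\log N_0=O(R),&\Gamma=k^{O(1)};\\ \text{digit encoding:}&N_0=k^{O(1)},&\log\Gamma=O(R\log k).\end{array}$$
*The matrix $B$ can be computed from the published data in time $\mathrm{poly}(N_0)$.*

*(iv) If the generator satisfies Assumption 1, then circuits of size $\mathrm{poly}(N_0)$ distinguish $\mathcal P$ from $\mathcal Q$ with advantage $o(1)$.*

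*Proof.* (i) By Lemma 1, all rounds succeed except with probability at most $JR^2Hk^{-3/4}=o(1)$. By (2), the columns $(v,\mathbf e_v)$ indexed by the final secrets then add up to $\mathbf y$.

(ii) Suppose $\sigma^b_{g,1},\dots,\sigma^b_{g,D}$ are independent and uniform. Then the $D+1$ shifts $-\sigma^b_{g,j}+\rho^b_g+je^b_g$ are independent and uniform, whatever the value of $e_g^b$. So the data published in each round are independent of the earlier rounds and of $\mathbf y$. The matrix $B$ is a function of the published data.

(iii) The value of $N_0$ is $k2^{R}$ for the unary encoding and $kH^{l^J}$ for the digit encoding. In every round $qQ\le M^{2A}$, so Lemma 1 allows us to take
$$\Gamma=3H^{\kappa^J}\prod_{t=0}^{J-1}2\,(M^{2A}\Pi)^{\kappa^t}.$$
In the unary case $\kappa$ is constant and $\Pi=1$, so $\Gamma=k^{O(1)}$. In the digit case $\kappa^J=R$ and $\log\Pi=\kappa\log H$, so $\log\Gamma=O(R\log k)$.

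In either case, one of the degree and the number of variables is constant, and the other is at most $R$. Every polynomial therefore has $k^{O(1)}$ monomials. A round multiplies the common denominator by at most $D!\,(H!)^{lD}$, so all coefficients have $k^{O(1)}$ bits. Since $N_0\ge k$, exact computation takes time $\mathrm{poly}(N_0)$.

(iv) We replace the generator outputs by uniform strings one run at a time, beginning with round $J$ and ending with round 1.

Consider run $b$ of round $t$, after all later rounds have been changed. By the proof of (ii), the data published in those later rounds can be sampled without knowing any secret. The published data therefore depend on the keys $z^b$ only through $T^b$ and $\sigma^b$.

Suppose we are given a challenge $(u,T^b,\sigma^b)$. We sample $\mathbf y$ and rounds $1,\dots,t-1$ ourselves. We sample the other runs of round $t$ on the same owner map $u$, and we sample the later rounds with uniform shifts. Finally we compute $B$. This produces one or the other of two consecutive hybrids, according to whether $\sigma^b$ is the true output or uniform.

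The simulation and the distinguisher together have size $\mathrm{poly}(N_0)\le2^{k^\gamma}\le 2^{n_t^\gamma}$, and their auxiliary randomness can be fixed by averaging. Each replacement thus changes the acceptance probability by at most $k^{-\gamma}$. There are at most $JR$ replacements, and $JRk^{-\gamma}=o(1)$. □

## 5 LOWER BOUNDS FOR LEARNING

Boosting learns with a sample size polynomial in $1/\theta$ and $\log N$. Linear programming learns with a sample size linear in $N$. The next theorem shows that no polynomial allowance in $s$ makes either dependence, on $1/\theta$ or on $N$, subpolynomial.

**Theorem 2.** *Suppose Assumption 1 holds. For every $C\ge1$ there is a $c>0$ such that, for each of the sample sizes*
$$\text{(a)}\quad m=\lceil(s\log N)^C\,\theta^{-c}\rceil,\qquad\qquad\text{(b)}\quad m=\lceil s^CN^c\rceil,$$
*no efficient learner has error at most $0.49$ on all $(s,\theta)$-separable distributions. This remains true if the learner is also given the distribution of the unlabelled instances.*

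*Proof.* Choose $J$ with $(5/4)^J\ge3C+2$, so that $M\ge k^{3C+2}$. We use the unary encoding for (a) and the digit encoding for (b).

First we convert the columns of $B$ into binary weak classifiers. Let $L$ be the least integer with $2^L\ge2k\Gamma+2$. For each row $i$ and column $f$, round $2kB_{i,f}$ to a nearest odd integer. Its absolute value is less than $2^L$, so it has an expansion
$$\sum_{\ell=0}^{L-1}2^\ell\,x_i(f,\ell),\qquad x_i(f,\ell)\in\{-1,+1\}.$$
This defines instances $x_1,\dots,x_M\in\{-1,+1\}^N$, where $N=N_0L$. The learner's distribution is that of $(x_i,y_i)$ for a uniform $i\in[M]$.

Suppose $\mathbf y$ is the sum of $k$ columns. Put $\alpha(f,\ell)=2^\ell$ for those columns, and put all other weights equal to zero. Each rounding error is at most 1, so
$$y_i\langle\boldsymbol\alpha,x_i\rangle\ge2k-k=k,\qquad\|\boldsymbol\alpha\|_1<k2^L.$$
Hence under $\mathcal P$ the distribution is $(s,\theta)$-separable with probability $1-o(1)$, where $s=kL$ and $\theta=2^{-L}$.

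By Theorem 1(iii), both encodings give $s\le k^2$ and $\log N\le k$ for large $k$. The unary encoding gives $1/\theta=k^{O(1)}$, and the digit encoding gives $N=k^{O(1)}$. Choose $c>0$ so that $\theta^{-c}\le k$ in the first case and $N^c\le k$ in the second. In both cases
$$m\le k^{3C+1}=o(M).$$

Given $(B,\mathbf y)$, draw $m$ training indices and one test index. Run the learner, cutting it off at its time bound, and accept if its prediction is correct. The list $x_1,\dots,x_M$ may be supplied to the learner as well. This test has size $\mathrm{poly}(N_0)$.

If the learner has error at most $0.49$ on separable distributions, the test accepts under $\mathcal P$ with probability at least $0.51-o(1)$. Under $\mathcal Q$, the test label is uniform and independent of the learner's input unless the test index is one of the training indices. So the test accepts with probability at most $1/2+m/M$. This contradicts Theorem 1(iv). □

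In case (a) we have $1/\theta\le N$, so allowing time polynomial in $1/\theta$ does not help. The bound covers $l_1$-regularized loss minimization and AdaBoost+$L_1$, with any efficiently computed loss, regularization schedule or stopping rule.

The same matrices give a bound for regression. A learner is now given a covariance matrix $\Sigma$ and $m$ independent samples
$$X\sim\mathcal N(0,\Sigma),\qquad Y=\langle\mathbf w,X\rangle+\mathcal N(0,1).$$
The vector $\mathbf w\in\mathbb R^N$ has at most $s$ nonzero entries, and $\mathbf w^\top\Sigma\mathbf w=1$. From a fresh $X$, the learner outputs an estimate $\hat Z$ of $Z=\langle\mathbf w,X\rangle$. Real inputs are read to polynomially many bits. The estimate $\hat Z=0$ has squared error 1.

**Theorem 3.** *Suppose Assumption 1 holds. For every $C\ge1$ there is a $c>0$ such that no efficient learner achieves $\mathrm E(\hat Z-Z)^2\le0.99$ for all such $\Sigma$ and $\mathbf w$ from $\lceil s^CN^c\rceil$ samples.*

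*Proof.* Use the digit encoding with $s=k$ and $N=N_0$. As before, choose $J$ and $c$ so that $m=o(M)$. Given $(B,\mathbf y)$, put $\Sigma=B^\top B/M$. Generate each sample from a fresh $\boldsymbol\xi\sim\mathcal N(0,I_M)$ by
$$X=B^\top\boldsymbol\xi/\sqrt M,\qquad Z=\langle\mathbf y,\boldsymbol\xi\rangle/\sqrt M,\qquad Y=Z+\mathcal N(0,1).$$
Under $\mathcal P$, with probability $1-o(1)$, we have $B\mathbf w=\mathbf y$ for a $k$-sparse $\mathbf w\in\{0,1\}^N$. The samples then come from a valid regression instance.

Under $\mathcal Q$, let $\mathcal F$ consist of $B$ and all the training pairs $(\boldsymbol\xi,Y)$. Put $\bar{\mathbf y}=\mathrm E[\mathbf y\mid\mathcal F]$. Each response has variance 2 and contains independent standard Gaussian noise, so $I(\mathbf y;\mathcal F)\le(m/2)\ln2$. The labels are independent, so Pinsker's inequality gives
$$\tfrac12\,\mathrm E\|\bar{\mathbf y}\|_2^2\le\sum_iI(y_i;\mathcal F)\le I(\mathbf y;\mathcal F)\le m/2.$$
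Even given $\mathcal F$ and the fresh $\boldsymbol\xi$, the best estimate of $Z$ is $\langle\bar{\mathbf y},\boldsymbol\xi\rangle/\sqrt M$. Its squared error is $1-\mathrm E\|\bar{\mathbf y}\|_2^2/M\ge1-m/M$.

To obtain a bounded test, let $[\cdot]$ denote clipping to a fixed interval around zero. Take the interval so large that $\mathrm E(Z-[Z])^2\le10^{-6}$ for a standard normal $Z$. Consider the statistic $([\hat Z]-[Z])^2$.

Clipping is a contraction, so a successful learner makes the mean of this statistic at most $0.99+o(1)$ under $\mathcal P$. Under $\mathcal Q$, the triangle inequality shows that its mean is at least $(\sqrt{1-m/M}-10^{-3})^2$, which exceeds $0.995$ for large $k$. The statistic is bounded, and the experiment can be simulated in polynomial time with negligible error. This contradicts Theorem 1(iv). □

## 6 AN UNCONDITIONAL LOW-DEGREE BOUND

The failure of polynomials of superlogarithmic degree to distinguish two distributions is a standard form of evidence for computational hardness (Hopkins, 2018; Kunisky et al., 2019). We prove such a failure for $\mathcal P$ and $\mathcal Q$ at degree $k^{2/5}$, which exceeds $(\log N_0)^{100}$ for either encoding.

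In this section we use the random-table generator, with $A=40$ and $\gamma=1/200$. Assumption 1 is not used.

**Theorem 4.** *Use either encoding. For a $1-o(1)$ fraction of the choices of the $J$ owner maps, the following holds conditionally on those maps. If $f(B,\mathbf y)$ is, for each $\mathbf y$, a polynomial of degree at most $k^{2/5}$ in the entries of $B$, then*
$$|\mathrm E_{\mathcal P}f-\mathrm E_{\mathcal Q}f|\le k^{-1/2}\sqrt{\mathrm{Var}_{\mathcal Q}f}.$$

Parts (i)–(iii) of Theorem 1 remain valid under this conditioning. So these polynomials cannot tell an exact sum of $k$ real-valued features from independent random labels, even after seeing all $k^{(5/4)^J}$ examples.

The proof rests on an expansion property of the owner map. Call a set of slots *paired* if no group contains exactly one of its members.

**Lemma 2.** *Let $D\le n^{1/200}$. With probability $1-o(1)$ over $u$, every paired set $F$ with $|F|\le\sqrt n$ satisfies $|u(F)|\ge|F|/10$.*

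*Proof.* For large $n$ we have $D+1\le n^{1/100}$. A paired set of size $h\ge2$ meets at most $\lfloor h/2\rfloor$ groups. The number of such sets is therefore at most
$$\binom{n^{5/4}}{\lfloor h/2\rfloor}\binom{\lfloor h/2\rfloor(D+1)}{h}\le\Big(\frac{2\mathrm e\,n^{5/4}}h\Big)^{h/2}\Big(\frac{\mathrm e\,n^{1/100}}2\Big)^h.$$
A fixed set of $h$ slots has fewer than $h/10$ owners with probability at most $(10\mathrm e\,n/h)^{h/10}(h/(10n))^h$. For $h\le\sqrt n$, the product of the two bounds is at most
$$\big(C_0\,n^{5/8+1/100-9/10}\,h^{2/5}\big)^h\le\big(C_0\,n^{-0.065}\big)^h,$$
where $C_0$ is an absolute constant. The sum over $h\ge2$ is $o(1)$. □

*Proof.* (Of Theorem 4) Fix owner maps satisfying Lemma 2, and fix $\mathbf y$. We regard $f$ as a function of the shifted tables. Under $\mathcal Q$, all their entries are independent and uniform.

By the last claim of Lemma 1 and induction on the rounds, each entry of $B$ has degree at most $R$ in the entries published in any one round. Each monomial of $f$ therefore involves at most $Rk^{2/5}\le\sqrt k$ entries from each run of the generator.

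Expand $f$ in the characters of the product of the cyclic groups in which the entries lie. Only characters involving at most $\sqrt k$ entries from each run can occur. Call these characters *low*. By Cauchy–Schwarz and Parseval,
$$|\mathrm E_{\mathcal P}f-\mathrm E_{\mathcal Q}f|^2\le\mathrm{Var}_{\mathcal Q}f\cdot\sum_{\chi\ne1,\ \chi\text{ low}}|\mathrm E_{\mathcal P}\chi|^2.\tag{4}$$

Under $\mathcal P$, condition on the keys of all runs. This fixes all the secrets. In each table, call the entry at the owner's key *planted*. By (3), the planted entries in group $g$ are $r_g^b+je_g^b$ modulo $q$. The variables $r_g^b$ and all the other entries are independent and uniform.

Consequently the conditional mean of $\chi$ vanishes unless both of the following hold in every run:

1. Every entry with nonzero frequency is planted.
2. The frequencies in each group add up to zero modulo $q$.

If both hold, the conditional mean has modulus 1.

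Consider one run, with $n$ owners, and a character that satisfies these conditions for some choice of keys. The set $F$ of slots that it involves is paired. The character prescribes the key of each owner in $u(F)$, and the true keys agree with this prescription with probability $Q^{-|u(F)|}$. For a given $F$, there are at most $Q^{|u(F)|}q^{|F|}$ such characters on this run.

Keys are independent across runs. So the sum in (4), with the trivial character included, is at most the product over runs of
$$1+\sum_{\substack{F\text{ paired}\\2\le|F|\le\sqrt k}}q^{|F|}Q^{-|u(F)|}\;\le\;1+\sum_{h\ge2}\big(n^{1.26}\,q\,Q^{-1/10}\big)^h\;\le\;1+2k^{-1.48}.$$
Here we used Lemma 2, the bound $n^{1.26}$ on the number of slots, and the values $q=n^2$ and $Q=n^{40}$.

There are at most $JR$ runs, so the sum in (4) is at most $(1+2k^{-1.48})^{JR}-1\le1/k$. Finally, average over $\mathbf y$, which has the same law under $\mathcal P$ and $\mathcal Q$. The mean of the conditional variances is at most the total variance, and the theorem follows. □

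## 7 CONCLUSION

Sparsity and margin each guarantee generalization, but they are not interchangeable for efficient algorithms. Under Assumption 1, no polynomial in $s$ and $\log N$ bounds the number of examples needed to learn an $s$-sparse composite classifier efficiently, even weakly and without label noise. The same holds for sparse linear regression with a known Gaussian design.

Three questions remain. Our exponent $c$ decreases as $C$ grows, so we have not determined whether the full $\theta^{-2}$ of the margin bound is necessary for very sparse targets. Our instances keep either $N$ or $1/\theta$ polynomial in $s$, but not both. Finally, it would be valuable to replace Assumption 1 by a longer-studied assumption.

## APPENDIX: A GENERATOR FROM SPARSE NOISY EQUATIONS

We give a difference generator whose output is a noisy codeword of a linear code with a sparse generator matrix and large dual distance. These are the usual criteria under which noisy codewords are conjectured to be pseudorandom (Alekhnovich, 2003; Applebaum et al., 2017). As in Boyle et al. (2018), we use an inverse-polynomial noise rate and store the noise in the keys.

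Let $q\in[n^2,2n^2]$ be prime. Draw a uniform $\mathbf a_{g,j}\in\mathbb F_q^{20}$ for each slot, and a uniform $\boldsymbol\zeta_v\in\mathbb F_q^{20}$ for each owner. Independently for each slot with $j\ge1$, let $\eta_{g,j}$ be uniform in $\mathbb F_q$ with probability $n^{-0.3}$, and zero otherwise.

The key of $v$ consists of $\boldsymbol\zeta_v$ and the list of its slots with nonzero noise, together with their noise values. The expected length of this list is at most $n^{-0.04}$. So the probability that some list reaches length 50 is at most $n\cdot(n^{-0.04})^{50}=1/n$. In that case we truncate the list. Keys then have $O(\log n)$ bits.

On a key with vector $\boldsymbol\zeta$, the table $T_{g,j}$ returns $\langle\mathbf a_{g,j},\boldsymbol\zeta\rangle$ plus the noise value, if any, that the key lists for $(g,j)$. The tables depend only on the vectors $\mathbf a_{g,j}$. Apart from the truncation event, the output is
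$$\sigma_{g,j}=\langle\mathbf a_{g,j},\boldsymbol\zeta_{u(g,j)}\rangle-\langle\mathbf a_{g,0},\boldsymbol\zeta_{u(g,0)}\rangle+\eta_{g,j}.$$
Thus $\boldsymbol\sigma=G\boldsymbol\zeta+\boldsymbol\eta$, where $G$ is a public matrix with at most 40 nonzero entries per row. Subexponential pseudorandomness of this noisy codeword, with inverse-polynomial advantage, implies Assumption 1.

**Lemma 3.** *With probability $1-o(1)$, every set of at most $\sqrt n/2$ rows of $G$ is linearly independent.*

*Proof.* Ten given vectors $\mathbf a_{g,j}$ are dependent with probability at most $q^{-10}\le n^{-20}$. There are at most $n^{12.6}$ sets of ten slots. So with probability $1-o(1)$, every ten of the vectors are independent and $u$ satisfies Lemma 2.

Suppose the rows have a nontrivial dependency with coefficients $\mu_{g,j}$, of which at most $\sqrt n/2$ are nonzero. Put $\mu_{g,0}=-\sum_{j\ge1}\mu_{g,j}$. The support $F$ of the extended coefficients is paired and has at most $\sqrt n$ elements. For every owner $v$,
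$$\sum_{(g,j):\,u(g,j)=v}\mu_{g,j}\,\mathbf a_{g,j}=0.$$
Each owner in $u(F)$ therefore owns at least 11 slots of $F$. This contradicts Lemma 2. □

For such a $G$, every nontrivial additive character has mean of modulus at most $(1-n^{-0.3})^{\sqrt n/2}\le\exp(-n^{0.2}/2)$ on $G\boldsymbol\zeta+\boldsymbol\eta$. This rules out linear tests. Security against all circuits remains a conjecture.
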